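\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{\Large A Short Proof of Generic Structural Identifiability for Discretised Fractional Order Battery Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the structural identifiability of battery fractional order equivalent circuit models (FO-ECMs). The circuit is a resistor in series with $n$ branches, each a resistor in parallel with a constant phase element (CPE). It is discretised by the Gr\"unwald--Letnikov formula with data length at least two. Alavi, Mahdi, Jacob, Payne and Howey stated identifiability for all $n$, and treated $n=1$ graphically and $n=2$ by computer algebra. Here, global identifiability for $n=1$ follows from an explicit inverse, and one short argument about poles gives identifiability for every $n$ on the open, full-measure set where the branch transfer functions are linearly independent. The model is identifiable on no larger open set. For $n=2$, the only circuits excluded are those whose branches have the same order and the same $RC$ product.
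\end{abstract}

\begin{IEEEkeywords}
Identifiability, Constant phase elements, Fractional order systems, Batteries.
\end{IEEEkeywords}

\section{Introduction}
Fitted parameters have a physical meaning only if the input-output behaviour of the model determines them, at least up to finitely many choices. This property is called \emph{structural identifiability} \cite{Bellman,Ljung}. For battery circuits made of resistors and ideal capacitors, it was proved in \cite{Randles} by matching poles and then using the linear independence of partial fractions. Networks of springs and dashpots \cite{MMS}, and of resistors, inductors and capacitors \cite{BS}, have been analysed by factorising the polynomials in their input-output equations.

Fractional order equivalent circuit models (FO-ECMs) replace the capacitors by constant phase elements (CPEs). After discretisation with data length $T$, each branch has $T+1$ poles rather than one. The main result of Alavi, Mahdi, Jacob, Payne and Howey \cite{Source} is that an FO-ECM with finitely many CPEs is structurally identifiable, and globally so if there is only one CPE. Their analysis covers two cases. For one CPE, uniqueness of the fractional order is read from plots of binomial coefficients. For two CPEs, coupled nonlinear equations for the orders are derived and passed to a computer algebra system, and the other parameters are found by back-substitution. Soleymani Aghdam, Alavi and Saif \cite{SAS} later studied two CPEs, one of them a Warburg term, by solving an equation of degree eight numerically. They list larger circuits as an open problem.

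This paper proves the result for any number of CPEs and any $T\geq2$, without solving coupled equations. The idea is to keep the transfer function as a sum over branches. Its poles leave finitely many choices for the branch denominators, and the branch gains then enter linearly. This two-stage plan is that of \cite[Lemma~1]{Randles}. The new ingredient is a sign argument which makes it work even when poles of different branches cancel. No result of the cited papers is assumed.

One restriction is needed, which \cite{Source} does not mention: the branch transfer functions must be linearly independent. This holds always for one CPE and almost everywhere in general, and without it the statement is false, already for two CPEs.

\section{Model Structure}
The circuit has a series resistor $R_\infty$ and $n$ branches. Branch $i$ is a resistor $R_i$ in parallel with a CPE of impedance $1/(C_is^{\alpha_i})$. The parameter vector
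\[
\theta=[R_\infty,R_1,\ldots,R_n,C_1,\ldots,C_n,\alpha_1,\ldots,\alpha_n]
\]
ranges over $\Theta_n=(0,\infty)^{2n+1}\times(0,1)^n$. For a known sample time $T_s>0$, put
\[
b_i=\frac{T_s^{\alpha_i}}{C_i},\qquad
\lambda_i=\frac{T_s^{\alpha_i}}{R_iC_i},
\]
and, for $j\geq1$,
\begin{equation}\label{eq:a}
a_j(\alpha)=(-1)^j\binom{\alpha}{j+1}
=\frac{\alpha(1-\alpha)\cdots(j-\alpha)}{(j+1)!}.
\end{equation}
The Gr\"unwald--Letnikov formula relates the current $u$ to the branch voltage $v_i$ by
\[
v_{i,k+1}=(\alpha_i-\lambda_i)v_{i,k}
+\sum_{j=1}^{k}a_j(\alpha_i)v_{i,k-j}+b_iu_k,
\]
and the output is $R_\infty u_k+\sum_i v_{i,k}$. Keeping the lags up to the data length $T$ gives the transfer function studied in \cite[eq.~(23)]{Source}, namely
\begin{equation}\label{eq:H}
H(z,\theta)=R_\infty+\sum_{i=1}^n\frac{b_i}{F_i(z)},
\end{equation}
where
\begin{equation}\label{eq:F}
F_i(z)=z+\lambda_i-\alpha_i-\sum_{j=1}^{T}a_j(\alpha_i)z^{-j}.
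\end{equation}
A function of the form \eqref{eq:F} will be called a \emph{branch denominator}, and $b_i$ a \emph{gain}. Note that $1/F_i$ vanishes at $z=0$ and at $z=\infty$.

It is assumed throughout that $T\geq2$. Then \emph{the denominator and the gain determine the branch}. Indeed, \eqref{eq:a} gives $a_2/a_1=(2-\alpha)/3$, so the coefficients of $z^{-1}$ and $z^{-2}$ in $F_i$ give $\alpha_i$, after which the constant coefficient gives $\lambda_i$. Explicitly,
\begin{equation}\label{eq:inv}
\alpha_i=2-\frac{3a_2(\alpha_i)}{a_1(\alpha_i)},\quad
C_i=\frac{T_s^{\alpha_i}}{b_i},\quad
R_i=\frac{b_i}{\lambda_i}.
\end{equation}

\section{Structural Identifiability}
The following definition is the one used in \cite{Source}, after \cite{Ljung}.

\begin{Definition}\label{def:id}
The model is \emph{identifiable} on an open set $\cD\subset\Theta_n$ if, for every $\theta\in\cD$, the identity of rational functions
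\begin{equation}\label{eq:id}
H(z,\theta^*)=H(z,\theta)
\end{equation}
holds for only finitely many $\theta^*\in\cD$. It is \emph{globally identifiable} on $\cD$ if $\theta^*=\theta$ is always the only solution. \hfill$\square$
\end{Definition}

The calculations in \cite{Source} concern the \emph{coefficient map}, which sends $\theta$ to the coefficients of the polynomials
\begin{equation}\label{eq:g}
g(z)=\prod_{i=1}^n z^TF_i(z),\qquad f(z)=g(z)H(z,\theta).
\end{equation}
Equal coefficients imply \eqref{eq:id}, so identifiability makes this map finite-to-one on $\cD$. The converse is not automatic, because $f$ and $g$ can have common factors. For this reason, Definition~\ref{def:id} is verified directly below.

The right domain turns out to be
\begin{multline*}
\cD_n=\{\theta\in\Theta_n:\ 1/F_1,\ldots,1/F_n\\
\text{are linearly independent over }\R\}.
\end{multline*}
Clearly $\cD_1=\Theta_1$. Two branch denominators are proportional only if they are equal, since both have leading term $z$. Hence
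\begin{equation}\label{eq:D2}
\cD_2=\{\theta\in\Theta_2:(\alpha_1,R_1C_1)\neq(\alpha_2,R_2C_2)\}.
\end{equation}
Outside $\cD_2$, the two branches act as a single branch of resistance $R_1+R_2$, and no experiment can separate $R_1$ from $R_2$.

\section{Structural Identifiability in Battery Systems}
The single-CPE circuit is treated first and the general circuit second. These two subsections contain the whole proof. The third is a supplement on the number of solutions for two CPEs.

\subsection{Circuit with one CPE}

\begin{Proposition}\label{prop:one}
{\it For $T\geq2$, the FO-ECM with one CPE is globally identifiable on $\Theta_1$.}
\end{Proposition}

\noindent{\it Proof:} The value of $H$ at infinity is $R_\infty$. The coefficient of $z$ in $1/(H-R_\infty)=F_1/b_1$ is $1/b_1$. So $H$ determines $b_1$ and $F_1$, and \eqref{eq:inv} gives $\alpha_1$, $C_1$ and $R_1$. \hfill$\square$

\smallskip
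The condition $T\geq2$ cannot be dropped. For $T=1$ and $\alpha_1<1/2$, the pairs $(\alpha_1,\lambda_1)$ and $(1-\alpha_1,\lambda_1+1-2\alpha_1)$ give the same $F_1$.

\subsection{Circuit with $n$ CPEs}

\begin{Proposition}\label{prop:n}
{\it Let $n\geq1$ and $T\geq2$. The FO-ECM with $n$ CPEs is identifiable on an open set $\cD\subset\Theta_n$ if and only if $\cD\subset\cD_n$. The set $\cD_n$ is open, and $\Theta_n\setminus\cD_n$ has measure zero. For almost every $\theta$, equation \eqref{eq:id} has finitely many solutions in the whole of $\Theta_n$.}
\end{Proposition}

\smallskip
The proof uses the signs in \eqref{eq:F}. Since $a_j(\alpha_i)>0$, on the half-line $z>0$ the function $F_i$ has positive derivative and runs from $-\infty$ to $+\infty$. It therefore has exactly one positive zero $r_i$, and $b_i/F_i$ has a simple pole there with residue
\[
\rho_i=b_i/F_i'(r_i)>0.
\]
Positive residues cannot cancel, so \emph{the positive poles of $\sum_i b_i/F_i$ are exactly $r_1,\ldots,r_n$}, whether or not these are distinct.

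\begin{Lemma}\label{lem:poles}
{\it For every finite set $P\subset\C$ and every $n\geq0$, only finitely many lists $(F_1,\ldots,F_n)$ of branch denominators admit gains $b_i>0$ such that all poles of $K=\sum_i b_i/F_i$ lie in $P$.}
\end{Lemma}

\noindent{\it Proof:} Use induction on $n$, the case $n=0$ being trivial. For $n\geq1$, the function $K$ has a pole $p$ off the positive half-line. Otherwise, since $K(\infty)=0$, partial fractions would give
\[
K(z)=\sum_{i=1}^n\frac{\rho_i}{z-r_i},
\]
which is negative at $z=0$, whereas $K(0)=0$.

The pole $p$ is nonzero and is a zero of some $F_k$. Thus $F_k$ vanishes at two distinct points of $P$, namely $p$ and $r=r_k$. Subtracting $F_k(r)=0$ from $F_k(p)=0$ gives
\[
p-r-\sum_{j=1}^{T}a_j(\alpha_k)\,(p^{-j}-r^{-j})=0.
\]
The left side is a polynomial in $\alpha_k$ with constant term $p-r\neq0$, because $a_j(0)=0$. So each pair $(p,r)$ allows finitely many $\alpha_k$, and $F_k(r)=0$ then fixes $\lambda_k$.

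This leaves finitely many choices of $k$ and $F_k$. For each choice, the poles of $K-b_k/F_k$ lie in the fixed finite set $P\cup\{z:F_k(z)=0\}$. By induction, there are finitely many choices for the other $n-1$ denominators. \hfill$\square$

\smallskip
Proposition~\ref{prop:n} now follows in three steps.

\smallskip
{\em Step 1 (denominators):} Fix $\theta$ and let $\theta^*$ satisfy \eqref{eq:id}. Evaluation at infinity gives $R_\infty^*=R_\infty$. Lemma~\ref{lem:poles}, with $P$ the set of poles of $H(z,\theta)$, leaves finitely many lists $(F_1^*,\ldots,F_n^*)$.

\smallskip
{\em Step 2 (gains):} If $\theta^*\in\cD_n$, then by linear independence the identity $\sum_i b_i^*/F_i^*=H-R_\infty$ determines the gains from the list, and \eqref{eq:inv} determines $\theta^*$. Hence \eqref{eq:id} has finitely many solutions in $\cD_n$.

Conversely, suppose that $\sum_i c_i/F_i=0$ at some $\theta\in\cD$, with real $c_i$ not all zero. Replace each $b_i$ by $b_i+tc_i$, keeping $R_\infty$, $\alpha_i$ and $\lambda_i$ fixed. For small $|t|$, formula \eqref{eq:inv} gives infinitely many points of $\cD$ with the same transfer function.

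\smallskip
{\em Step 3 (size of the domain):} Linear independence means that $\det[1/F_i(z_k)]\neq0$ for some positive $z_1,\ldots,z_n$ that are not poles. This persists when $\theta$ is perturbed, so $\cD_n$ is open.

If $r_1,\ldots,r_n$ are distinct, each $1/F_i$ has a pole that the others lack, so $\theta\in\cD_n$. In that case $H$ has $n$ distinct positive poles, so every solution $\theta^*\in\Theta_n$ of \eqref{eq:id} has distinct $r_i^*$ and also lies in $\cD_n$. Finally, for $i\neq k$, the equality $r_i=r_k$ means $F_i(r_k)=0$. With the other parameters fixed, this holds for at most one value of $R_i$. By Fubini's theorem, the $r_i$ are distinct for almost every $\theta$. \hfill$\square$

\begin{Remark}
Lemma~\ref{lem:poles} is needed only to allow for common factors of $f$ and $g$. To show that the coefficient map is finite-to-one on $\cD_n$, which is the criterion used in \cite{Source}, one sentence replaces it: each $z^TF_i^*$ is a monic factor of the known polynomial $g$, and a nonzero polynomial has finitely many monic factors. Factorisation is used in the same way in \cite{MMS,BS}. \hfill$\square$
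\end{Remark}

\begin{Remark}
The finiteness argument in Lemma~\ref{lem:poles} and Steps 1 and 2 does not use $\lambda_i>0$. It remains valid when Warburg terms, for which $R_i=\infty$ and $\lambda_i=0$, are allowed. \hfill$\square$
\end{Remark}

\subsection{Circuit with two CPEs}
Identifiability for two CPEs is settled by Proposition~\ref{prop:n} and \eqref{eq:D2}. The computer calculation in \cite{Source} has a further by-product: the three lowest coefficients of $g$ determine the two orders up to interchange. For completeness, this is obtained here from the same coefficients by convexity. That calculation also requires $T\geq3$.

\begin{Proposition}\label{prop:two}
{\it Let $T\geq3$ and $\theta\in\cD_2$. The only other point of $\Theta_2$ with the same image under the coefficient map is obtained by interchanging the two branches.}
\end{Proposition}

\noindent{\it Proof:} Put $w_i=1/(T-\alpha_i)\in(0,1)$. By \eqref{eq:a},
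\begin{multline*}
\frac{z^TF_i(z)}{-a_T(\alpha_i)}=1+(T+1)w_iz\\
+\frac{T(T+1)w_i^2}{1-w_i}z^2+O(z^3).
\end{multline*}
Taking logarithms and adding gives
\[
\frac{1}{T+1}\log\frac{g(z)}{g(0)}
=\sum_{i=1}^2\bigl(w_iz+\psi(w_i)z^2\bigr)+O(z^3),
\]
where $\psi(w)=Tw^2/(1-w)-(T+1)w^2/2$. On $(0,1)$,
\[
\psi''(w)=2T(1-w)^{-3}-(T+1)>0.
\]
So, for fixed $w_1+w_2$, the sum $\psi(w_1)+\psi(w_2)$ is strictly increasing in $|w_1-w_2|$. Hence $g$ determines $\alpha_1,\alpha_2$ up to interchange.

Let $\theta^*$ have the same coefficients, and label its branches so that $\alpha_i^*=\alpha_i$. Then $F_i^*=F_i+t_i$ for constants $t_i$, and comparing the coefficients of $z$ in $F_1^*F_2^*=F_1F_2$ gives $t_1+t_2=0$. The two pairs of denominators have the same sum and product, so they agree up to interchange. Linear independence fixes the gains, and \eqref{eq:inv} finishes the proof. \hfill$\square$

\section{Conclusions}
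For data length $T\geq2$, the Gr\"unwald--Letnikov FO-ECM was shown to be globally identifiable with one CPE, and identifiable with any number of CPEs on the largest possible open set, which has full measure. The proof rests on the positivity of the coefficients \eqref{eq:a}, partial fractions and linear independence. As in \cite{Source}, the transfer function is taken to be known exactly. For $n\geq3$, it is not claimed that the finitely many solutions are all permutations of one another.

\end{document}
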